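# PC-DPFL: Minimax-Optimal Differentially Private Federated Learning with Gradient Moments Bounded Only at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially Private Federated Learning (DPFL) protects individual records by clipping per-sample gradients and adding Gaussian noise. Its convergence is usually proved by assuming that the gradients, or their moments, are bounded everywhere. Strongly convex losses violate this assumption.

We analyze DPFL with any number of local iterations, using only the per-sample gradients at the optimum. From this analysis we design DPFL with Proximal Clipping (PC-DPFL). Suppose the gradients at the optimum have $L^\beta$ norm at most $G$, for some $\beta\ge2$, and $N$ clients with $n$ records each require $\rho$-zero-concentrated privacy in dimension $d\ge N\rho$. Above a nearly sharp sample size, the minimax excess empirical loss is
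$$\Theta\Big(\frac{G^2}{\mu}\,\gamma^{2-2/\beta}\,(1+\kappa\gamma)\Big),\qquad \gamma=\frac{\sqrt d}{n\sqrt{N\rho}},$$
where $\mu$ is the strong convexity and $\kappa$ the condition number. PC-DPFL attains this rate. Methods that clip by rescaling gradients can need $\sqrt\kappa$ times more records, however they adapt their local iterations and clipping bounds.

## I. Introduction

In DPFL, each client runs $\tau$ steps of differentially private stochastic gradient descent (DPSGD) between two aggregations. Local steps spend privacy and aggregations spend communication, so the choice of $\tau$ rests on a convergence bound. The main theorem of Ling et al. [1] gives one for $L$-smooth, $\mu$-strongly convex client losses. After $T$ local iterations it reads
$$\mathbb EF(w_T)-F^*\lesssim\frac LT\Big[\big(1+(\tau-1)^2\big)\Big(C^2+\frac{\sigma^2C^2d}{\hat B^2}\Big)+\tau D^2+\frac1{\mu^2}+\frac\Gamma\eta\Big].\tag{1}$$
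Here $\eta$ is the step size, $\Gamma=F^*-\sum_ip_iF_i^*$, and the other symbols are listed in Table I.

That theorem assumes that no per-sample gradient ever exceeds the clipping bound $C$. But one noisy step can reach any region of $\mathbb R^d$, and a strongly convex loss has unbounded gradients. So clipping does occur. Restricting the model to a ball repairs the assumption, but then $C$, and with it the noise, can grow like $L$ times the radius. In non-private learning, only the gradients at the optimum matter. We determine how far this remains true under privacy.

Our contributions are as follows.

1. We prove a convergence bound for DPFL with no uniform bound on gradients, variance or heterogeneity (Theorem 1). It covers the algorithm of [1] with clipping active. The cost of local iterations falls from order $\tau^2/T$ to $\tau^2/T^2$.
2. We introduce PC-DPFL, which attains the rate in the abstract (Theorem 2). With a decreasing number of local iterations and strongly convex records, it reaches the optimal distance to the minimizer in a number of rounds independent of $\kappa$ (Theorem 3).
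3. We prove a matching lower bound, which shows that the factor $1+\kappa\gamma$ is unavoidable. We also prove a $\sqrt\kappa$ gap in sample size between PC-DPFL and all gradient-rescaling methods (Theorem 5).

Section II discusses earlier work and Section III fixes the setting. Section IV presents the convergence bound, the algorithm and its privacy. Section V gives the lower bounds and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

### A. DPFL and clipping

**Bounded gradients.** Sample-level private federated learning with Lipschitz losses is studied in [2]–[4]. For Lipschitz constant $\tilde G$, the optimal strongly convex empirical rate is $\tilde G^2\gamma^2/\mu$ up to logarithms. An accelerated method reaches it in $\tilde O(\sqrt\kappa)$ rounds [2]. The bias of per-sample clipping is analyzed in [5], [6] under noise bounds that hold at every point. The works [7], [8] avoid gradient bounds, but they clip or normalize whole client updates.

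**Bounded moments.** In the centralized setting, [9]–[12] bound a $\beta$-th moment of the gradient by $\tilde G^\beta$ throughout the domain. Under concentrated privacy, the resulting privacy term is $\tilde G^2\gamma^{2-2/\beta}/\mu$ up to logarithms [11]. In our setting, $\tilde G$ can be of order $\kappa G$ even on a ball of radius $G/\mu$. These results then lose a factor $\kappa^2$, which we replace by the optimal $1+\kappa\gamma$. Restarting them on smaller balls guarantees progress only when $\kappa\gamma<1$.

**Lipschitz extensions.** The closest work is that of Asi, Chadha, Cheng and Duchi [13]. They obtain fast centralized population rates in the case $G=0$, when $\kappa\gamma$ is small. We take two ideas from them: replacing clipping by a Lipschitz extension, and shrinking its constant in stages. Lowy [12] uses the extension for heavy tails. We treat every $G$, and for strongly convex records every $\kappa$.

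### B. Local iterations in FL

Without clipping, Local SGD is well understood in terms of the gradients at the optimum [14], [15]. The noise and drift terms of Theorem 1 have the form found in [14]. What is new is that they survive clipping.

Our round-by-round argument follows [16], and our step sizes follow [17]. Decreasing the number of local iterations was proposed in [18]. Adding noise once after several nonexpansive steps comes from [19].

## III. Preliminaries

Table I collects the notation. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $f_s,\ F_i,\ F$ | Loss of record $s$, mean loss of client $i$, mean loss of all records |
| $\mathbb E_s,\ \mathbb E_{s\sim i}$ | Average over all records, or over those of client $i$ |
| $p_i,\ \bar p$ | Share of the records held by client $i$, and $\max_ip_i$ |
| $w^*,\ F^*$ | Minimizer and minimum of $F$ on $\mathbb R^d$ |
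| $D$ | Upper bound on $\lVert w_0-w^*\rVert$ |
| $K,\ \tau,\ T$ | Rounds, local iterations per round, and $K\tau$ |
| $C,\ \sigma,\ \hat B$ | Clipping bound, noise multiplier, smallest batch size |
| $L,\ \mu,\ \kappa$ | Smoothness, strong convexity, and $L/\mu$ |

### A. Differential privacy

A client's messages depend on its data, its own randomness and the earlier messages. The server is not trusted.

**Definition 1** (zCDP [20]). A protocol is $\rho$-zCDP if replacing any one record changes the law of the full transcript by at most $\rho\alpha$ in Rényi divergence of order $\alpha$, for every $\alpha>1$.

We use four facts from [20].

- Adding $\mathcal N(0,v^2I)$ to a statistic of sensitivity $u$ is $u^2/(2v^2)$-zCDP.
- The parameters add under adaptive composition.
- A $\rho$-zCDP protocol is $m^2\rho$-zCDP for changes of $m$ records.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

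### B. DPSGD with two clipping rules

*Standard clipping* [21] uses
$$\bar g_s(y)=\min\{1,C/\|\nabla f_s(y)\|\}\,\nabla f_s(y).$$
*Proximal clipping* uses the gradient of the Lipschitz extension:
$$\bar g_s(y)=\nabla\tilde f_s(y),\qquad \tilde f_s(y)=\inf_z\{f_s(z)+C\|y-z\|\}.$$
If the infimum is $-\infty$, we set $\tilde f_s=0$.

When $f_s$ is convex and $L$-smooth, $\tilde f_s$ is convex, $C$-Lipschitz and $L$-smooth. Indeed, its conjugate is the conjugate of $f_s$ restricted to the ball of radius $C$. Both rules give $\|\bar g_s\|\le C$, and both leave gradients of norm at most $C$ unchanged. Proximal clipping solves a convex problem on one record, and we assume this is done exactly.

### C. Federated learning with differential privacy

**Algorithm 1 (DPFL).** For $k=0,\dots,K-1$:

1. Each client $i$ sets $y^i_0=w_k$.
2. For $j=0,\dots,\tau-1$, it draws a fresh batch $\mathcal B$ and sets
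$$y^i_{j+1}=y^i_j-\frac{\eta_k}{|\mathcal B|}\Big(\sum_{s\in\mathcal B}\bar g_s(y^i_j)+\mathcal N(0,\sigma^2C^2I)\Big).$$
3. The server sets $w_{k+1}=\sum_ip_iy^i_\tau$.

Each batch is uniform given its size, as under Poisson or fixed-size sampling. We condition on the sizes and let $\hat B\ge1$ be a lower bound on them.

## IV. PC-DPFL Algorithm

We first analyze Algorithm 1. We then derive PC-DPFL from the bound and prove that it is private.

### A. Motivation: convergence without a gradient bound

**Assumption 1.** Every $f_s$ is convex and $L$-smooth.

**Assumption 2.** Either (a) $F$ is $\mu$-strongly convex, or (b) every $f_s$ is $\mu$-strongly convex.

Case (a) is weaker than the strong convexity assumed in [1]. Case (b) holds under $\ell_2$ regularization.

Assumption 1 concerns records, whereas [1] constrains only the $F_i$. Some condition on records is needed once clipping is active. For the three records $-w^2/2$, $-w^2/2$ and $5w^2/2$, we have $F=w^2/2$, yet the mean step under standard clipping points away from $0$ whenever $|w|>C$.

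Let $g_s=\nabla f_s(w^*)$ and $G_\beta=(\mathbb E_s\|g_s\|^\beta)^{1/\beta}$ for $\beta\in[2,\infty]$. Define
$$b_i=\mathbb E_{s\sim i}\big[\|g_s\|\mathbf 1\{\|g_s\|>C/2\}\big],\qquad b=\sum_ip_ib_i,$$
$$\zeta^2=\sum_ip_i\big(\|\nabla F_i(w^*)\|^2+b_i^2\big),\qquad \nu^2=\frac{\sigma^2C^2d}{\hat B^2}+\frac{G_2^2}{\hat B}.$$
The last term of $\nu^2$ is omitted for full batches. For finite $\beta$ we have $b\le G_\beta(2G_\beta/C)^{\beta-1}$. If $C\ge2G_\infty$, then $b=0$ and $\zeta^2\le2L\Gamma$.

The effect of clipping is measured by a factor $\chi$:

| Clipping rule | $\chi$ under 2(a) | $\chi$ under 2(b) | Condition on $C$ |
|---|---|---|---|
| Standard | $\kappa$ | $\sqrt\kappa$ | $C\ge12\chi G_2$ |
| Proximal | $\kappa$ | $1$ | $C\ge64\chi b$ |

Since $b\le2G_2^2/C$, the first condition implies the second. Put $R=C/(\chi\mu)$, $\bar\kappa=\max\{\kappa,\chi^2\}$ and
$$\theta(h)=\frac{h\bar p\nu^2}{\tau}+\mathbf 1\{\tau>1\}\,Lh^2\Big(\zeta^2+\frac{\nu^2}\tau\Big).$$
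We use step sizes $\eta_k=h_k/\tau$, where
$$\frac1{h_k}=\frac1{\bar h}+\frac{\mu\,(k-K_0)_+}{512},\qquad K_0=\lfloor K/3\rfloor.\tag{2}$$
Let $\hat w$ be the average of $w_{K-K_0},\dots,w_{K-1}$.

**Theorem 1.** There is an absolute constant $c_0\in(0,1/15]$ such that the following holds. Suppose Assumptions 1 and 2 and the condition on $C$ hold, and
$$\frac1K\le\mu\bar h\le\frac{c_0}{\bar\kappa},\qquad\theta(\bar h)\le c_0\mu R^2.$$
Define
$$\mathcal H=\mu D^2e^{D/R-\mu\bar hK/1024}+\frac{b^2}\mu+\frac{\bar p\nu^2}{\mu T}+\frac{\kappa(\tau-1)(\tau\zeta^2+\nu^2)}{\mu T^2}.$$
Then Algorithm 1 satisfies
$$\frac\mu2\,\mathbb E\|w_K-w^*\|^2\le\mu R^2\,\mathbb E\Big[\cosh\frac{\|w_K-w^*\|}R-1\Big]\lesssim\mathcal H,\tag{3}$$
$$\mathbb EF(\hat w)-F^*\lesssim\mathcal H\cdot\min\Big\{\frac\kappa\chi,\ 1+\frac{\kappa\sqrt{\mu\mathcal H}}C\Big\}.\tag{4}$$

*Proof sketch:* At distance $r$ from $w^*$, the clipped gradients pull inward with strength about $\mu\min\{r,R\}$, less the bias $b$. We use a potential that is quadratic near $w^*$, quartic further out and exponential beyond $R$. The quartic part controls the loss on clipped records. Appendix A gives the full proof.

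To compare with (1), note that (3) gives $\mathbb EF(w_K)-F^*\lesssim\kappa\mathcal H$. We compare at $\mu=1$, because the induction in [1] writes a sum in place of a product and so drops a factor $\mu^{-2}$.

- The leading noise term gains the factor $\bar p$, which is $1/N$ for equal clients.
- The $\tau^2$ term gains a factor $\kappa/T$, and its noise part gains a further $1/\tau$.
- The term $L\Gamma/(\eta T)$, which does not vanish for $\eta\asymp1/T$, is gone.
- The initial error decays exponentially.

For fixed $T$, the drift term of $\mathcal H$ stays below the noise term as long as $\kappa(\tau-1)(\tau\zeta^2+\nu^2)\le\bar p\nu^2T$. The proof conditions on the start of each round. So the theorem also holds if the server chooses any $\tau_k\ge\tau\ge2$ from the history and sets $\eta_k=h_k/\tau_k$.

### B. Overview

Under Assumption 2(b), proximal clipping has $\chi=1$. It therefore lets us choose $C$ to balance bias against noise, whatever $\kappa$ is.

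From now on each client holds $n$ records and uses full batches. We are given a bound $G\ge G_\beta$ with $G>0$. Set
$$\gamma=\frac{\sqrt d}{n\sqrt{N\rho}},\qquad C_*=2G\gamma^{-1/\beta},\qquad r_*=\frac{G\gamma^{1-1/\beta}}\mu,\qquad J=\Big\lceil\log_2\Big(4+\frac D{r_*}\Big)\Big\rceil.$$
Every $C\ge C_*$ satisfies
$$b\le\mu r_*=\gamma C_*/2.\tag{5}$$

PC-DPFL has two modes.

- **Mode I (rounds are plentiful).** Clients take one step per round, and $C$ is halved in stages down to $C_*$.
- **Mode II (rounds are scarce).** Clients start with $\lceil\kappa\rceil$ local iterations and later use fewer. They add noise only when uploading.

### C. Our algorithm

**Algorithm 2 (PC-DPFL).** All clipping is proximal.

*Mode I.* Let $\bar h=c_0/(\mu\bar\kappa)$ and $\Lambda=c_3\log J$, for a large absolute constant $c_3$. Run Algorithm 1 with $\tau=1$ in $J+1$ stages, each starting from the last model of the one before.

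1. Stage $j\le J$ uses $C_j=2^{J-j}C_*$, budget $\rho_j=\rho/(2J)$ and $K_j=\lceil3072\Lambda/(\mu\bar h)\rceil$ rounds.
2. The last stage uses $C_*$, budget $\rho_{J+1}=\rho/2$ and $K_{J+1}=\lceil3072(\Lambda+\log\frac2{\chi\gamma})/(\mu\bar h)\rceil$ rounds.
3. Stage $j$ uses $\sigma_j^2=2K_j/\rho_j$. The output is $\hat w$ of the last stage.

*Mode II.* Use (2) with $\bar h=1/\mu$, and let $\sigma^2=2K/\rho$. In round $k$:

1. Each client takes $\tau_k=\lceil Lh_k\rceil$ noiseless clipped steps of size $h_k/\tau_k$ from $w_k$.
2. It uploads the result plus $\mathcal N(0,(\sigma Ch_k/n)^2I)$.
3. The server averages the uploads and projects onto the ball of radius $D$ around $w_0$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $\chi^2\gamma^2J\log J\le c_2$, for a small absolute constant $c_2$. Mode I uses $O(\bar\kappa(J\log J+\log\frac1\gamma))$ rounds. With probability at least $0.9$,
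$$F(\hat w)-F^*\lesssim\frac{G^2}\mu\,\gamma^{2-2/\beta}(1+\kappa\gamma).\tag{6}$$

Under Assumption 2(b) with $D\le G/\mu$, the hypothesis only asks that $\gamma$ be below an absolute constant. It does not restrict $\kappa$.

**Theorem 3.** Suppose Assumptions 1 and 2(b) hold and $C\ge\max\{\mu D,4b\}$. For every $K\ge1$, Mode II satisfies
$$\mathbb E\|w_K-w^*\|^2\lesssim D^2e^{-K/1024}+\frac{b^2+C^2\gamma^2}{\mu^2}+\frac{\zeta^2}{\mu^2K}.$$

This bound contains neither $\kappa$ nor the number of local iterations. Take $C=C_*$, $D\le G/\mu$ and $\gamma\le1/2$. Then the squared distance is $O(r_*^2)$ after $O(\log\frac1\gamma+\zeta^2/(\mu r_*)^2)$ rounds. Theorem 5 shows that this distance is optimal. Theorems 2 and 3 are proved in Appendices B and C.

### D. Privacy analysis

**Theorem 4.** Both modes are $\rho$-zCDP on all datasets of convex $L$-smooth losses. The bounds $G$ and $D$ and Assumption 2 are not needed for privacy.

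*Proof:* In Mode I, each noisy sum has sensitivity $2C_j$ and costs $2/\sigma_j^2$. Stage $j$ costs $\rho_j$, and these budgets sum to $\rho$.

In Mode II, client $i$ runs gradient descent with step at most $1/L$ on the convex $L$-smooth function $\tilde F_i=\mathbb E_{s\sim i}\tilde f_s$. Each step is nonexpansive. Replacing a record changes $\nabla\tilde F_i$ by at most $2C/n$ everywhere, so the upload has sensitivity $2Ch_k/n$. Each round costs $2/\sigma^2=\rho/K$. ∎

## V. Lower Bounds

A *rescaling method* makes a sequence of releases. For each one it chooses a client, a point $y$, parameters $C,\sigma$ and a sampling rate $q\ge\kappa/n$, based on the earlier releases. The client draws a Poisson batch $\mathcal B$, which may be published, and releases
$$\sum_{s\in\mathcal B}\lambda_s\nabla f_s(y)+\mathcal N(0,\sigma^2C^2I).$$
The scalars $\lambda_s$ are fixed before the batch is drawn and satisfy $\|\lambda_s\nabla f_s(y)\|\le C$. The output is any function of the releases.

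Each client's releases must satisfy $\sum2q^2/\sigma^2\le\rho$. For $q=1$ this is the usual zCDP account, and for $q<1$ it grants full amplification by sampling. The class includes standard clipping and normalization, with any momentum and any adaptation of $\tau$, $\eta$, $C$ and $\sigma$ to the releases.

**Theorem 5.** In each part below, there is an instance satisfying Assumption 1 and $\|w_0-w^*\|\le D$ on which the output $\hat w$ obeys the stated bound with probability at least $1/2$.

(i) Let $d\ge N\rho$, $\gamma\le1$ and $D\ge r_*$. For every $\rho$-zCDP protocol, on an instance satisfying 2(b) and $G_\beta\le G$,
$$\|\hat w-w^*\|\gtrsim r_*,\qquad F(\hat w)-F^*\gtrsim\frac{G^2}\mu\gamma^{2-2/\beta}(1+\kappa\gamma).$$

(ii) Let $\chi=\kappa$ under 2(a) or $\chi=1$ under 2(b), and let $n\ge\chi$. For every $\rho$-zCDP protocol, on an instance of that case with $G_\infty=0$,
$$\|\hat w-w^*\|\ge\frac D4\exp\Big(-\frac9{\chi^2\gamma^2}\Big).\tag{7}$$

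(iii) Let $\kappa\ge4$, let $\lceil\kappa\rceil$ divide $d$, and let $n\ge c_4\kappa^2\log\kappa$ for an absolute constant $c_4$. For every rescaling method, (7) holds with $\chi=\sqrt\kappa$, on an instance satisfying 2(b) with $G_\infty=0$.

The proof is in Appendix D. Part (i) matches (6) up to a constant. Parts (ii) and (iii) show that the three values of $\chi$ in Theorem 1 have the right order. Part (ii) also shows that the hypothesis of Theorem 2 is necessary for reaching distance $O(r_*)$ from $D\gg r_*$, apart from the factor $\log J$.

For example, take large $\kappa$, $\gamma=\kappa^{-1/2}$, $\beta=\infty$ and $D=G/\mu$ under 2(b). Every rescaling method has worst-case excess loss $\Omega(G^2/\mu)$. PC-DPFL achieves $O(G^2/(\mu\sqrt\kappa))$.

## VI. Conclusion

We replaced the gradient bound in the analysis of DPFL by moments at the optimum and found the minimax rate for this setting. Proximal clipping attains the rate at sample sizes where no rescaling method can.

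The results concern empirical loss, and they assume known problem constants and exact proximal clipping. We do not claim that the round counts are optimal. A factor $\log J$, doubly logarithmic in $D/r_*$, remains between the sufficient and necessary conditions on $\gamma^2$.

## Appendix

### A. Proof of Theorem 1

Call a record *light* if $\|g_s\|\le C/2$, and *heavy* otherwise. Write $\mathrm{Br}_\varphi(u,v)=\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle$.

Exponential potentials for bounded drift are classical [22]. Ours has a second scale $\ell\in[C/L,R]$. With $t=r/R$ and $\omega=R^2/\ell^2\ge1$, let
$$\Psi_\ell(r)=R^2\big[t^2/2+\omega(\cosh t-1-t^2/2)\big],$$
$$S=\frac{\Psi_\ell'(r)}r=1+\omega\Big(\frac{\sinh t}t-1\Big),\qquad H=\Psi_\ell''(r)=1+\omega(\cosh t-1).$$
These functions satisfy
$$R^2(\cosh t-1)\le\Psi_\ell\le Sr\min\{r,R\},\tag{8}$$
$$1+\frac{r^2}{6\ell^2}\le S\le H\le(3+t)S,\qquad H(r+u)\le H(r)e^{u/\ell}\quad(u\ge0).\tag{9}$$

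To check this, note that $e^{-t}\le1-t+t^2/2$ is equivalent to
$$\cosh t-1-t^2/2\le\sinh t-t.\tag{10}$$
Write $\Psi_\ell/R^2=(\cosh t-1)+(\omega-1)(\cosh t-1-t^2/2)$. Then (10) and $\cosh t-1\le\sinh t$ give $\Psi_\ell\le R\Psi'_\ell$. Convexity gives $\Psi_\ell\le r\Psi_\ell'$. This proves (8).

The first two inequalities in (9) follow from the power series. The third follows from (10) and $t^2/2\le3(\sinh t/t-1)$. The last follows from $\omega\sinh^2t\le H^2$, which says that $H'\le H/\ell$.

#### 1) Key lemma

**Lemma 1** (One round). Let Assumptions 1 and 2 and the condition on $C$ hold, and let $c_0$ be a small enough absolute constant. Consider a round from a fixed $w$ to $w^+$, with $h=\eta\tau\le c_0/(\mu\bar\kappa)$ and $\theta(h)\le c_0\mu R^2$. Put $r=\|w-w^*\|$ and $\varepsilon=b^2/\mu+\theta(h)$. Suppose that $\ell=R$ or $\varepsilon\le c_0\mu\ell^2$. Then, for an absolute constant $c_1\ge1$,
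$$\mathbb E\Psi_\ell(\|w^+-w^*\|)\le\Psi_\ell(r)-\frac h{64}\max\Big\{\mu\Psi_\ell(r),\ \frac C{L\ell}\big(F(w)-F^*\big)\Big\}+c_1h\varepsilon.$$

We first deduce the theorem. Define
$$\mathcal E_k=\mu D^2\exp\Big(\frac DR-\frac\mu{256}\sum_{j<k}h_j\Big)+\frac{b^2}\mu+\theta(h_k),$$
$$\ell_k=\min\Big\{R,\ \max\Big\{\frac CL,\sqrt{\frac{\mathcal E_k}{c_0\mu}}\Big\}\Big\},\qquad\Phi_k=\mathbb E\Psi_{\ell_k}(\|w_k-w^*\|).$$
Lemma 1 applies in round $k$ with $\ell=\ell_k$.

By (2), $h_k/h_{k+1}\le1+\mu h_k/512$. Hence each of the ratios $\mathcal E_k/\mathcal E_{k+1}$, $\ell_k^2/\ell_{k+1}^2$ and $\Psi_{\ell_{k+1}}/\Psi_{\ell_k}$ is at most $e^{\mu h_k/256}$.

We show by induction that $\Phi_k\le128c_1\mathcal E_k/\mu$. Since $\ell_0\ge\min\{R,D\}$, (9) gives
$$\Phi_0\le\tfrac12D^2H(D)\le\tfrac12D^2e^{1+D/R}\le2\mathcal E_0/\mu.$$
For the inductive step,
$$\Phi_{k+1}\le e^{\mu h_k/256}\Big[\Big(1-\frac{\mu h_k}{64}\Big)\Phi_k+c_1h_k\mathcal E_k\Big]\le e^{\mu h_k/128}\Big(1-\frac{\mu h_k}{128}\Big)\frac{128c_1\mathcal E_{k+1}}\mu,\tag{11}$$
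and $e^u(1-u)\le1$.

For $K-K_0\le k\le K$ we have $1/(2\mu K)\le h_k\le1536/(\mu K)$ and $\sum_{j<k}h_j\ge\bar hK/3$. So $\mathcal E_k\lesssim\mathcal H$ for these $k$, and (3) follows from (8).

For $K-K_0\le k<K$, the other branch of the maximum in Lemma 1 gives
$$\frac{h_kC}{64L\ell_k}\,\mathbb E[F(w_k)-F^*]\le\Phi_k-e^{-\mu h_k/256}\Phi_{k+1}+c_1h_k\mathcal E_k\le\Phi_k-\Phi_{k+1}+O(h_k\mathcal H).$$
There are $K_0\ge K/4$ such indices, and the right sides sum to $O(\mathcal H/\mu)$. Also $L\ell_k/C\lesssim\min\{\kappa/\chi,\,1+\kappa\sqrt{\mu\mathcal H}/C\}$. Convexity of $F$ now gives (4). ∎

#### 2) Proof of Lemma 1

Let $x=w-w^*$ and $\Delta_s=\mathrm{Br}_{f_s}(w,w^*)$. Then $\Delta_s\le Lr^2/2$ and $\mathbb E_s\Delta_s=F(w)-F^*$. Let $\iota=1$ for standard clipping and $\iota=0$ for proximal clipping. Hidden constants in this proof do not depend on $c_0$.

**Step 1: one record.** For every record $s$ and point $y$ we find a number $a\ge0$ with three properties.

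- (P1) $a\ge\frac12\Delta_s\min\{1,\frac C{Lr}\}$. Under 2(b), also $a\ge\frac\mu4r\min\{r,R\}$.
- (P2) If $s$ is light, then $\|\bar g_s(y)-g_s\|^2\le5La$.
- (P3) The inner product $\langle\bar g_s(y)-g_s,x\rangle$ is at least
$$a-\frac L2\|y-w\|^2-4r\|g_s\|\mathbf 1\{s\text{ heavy}\}-\iota r\|g_s\|\min\Big\{1,\frac{\sqrt{2La}}C\Big\}.$$

We use the following inequality. For convex $L$-smooth $\varphi$ and $u=\nabla\varphi(y)-\nabla\varphi(w^*)$,
$$\begin{aligned}\langle u,x\rangle&=\mathrm{Br}_\varphi(w,w^*)+\mathrm{Br}_\varphi(w^*,y)-\mathrm{Br}_\varphi(w,y)\\&\ge\mathrm{Br}_\varphi(w,w^*)+\frac{\|u\|^2}{2L}-\frac L2\|y-w\|^2.\end{aligned}\tag{12}$$

*Heavy records.* Take $a=r\|g_s\|\ge Cr/2$. Both bounds in (P1) are at most $Cr/4$. Property (P3) follows from $\|\bar g_s(y)-g_s\|\le3\|g_s\|$.

*Light records, standard clipping.* Let $u=\nabla f_s(y)-g_s$ and let $\lambda$ be the clipping factor, so that $\bar g_s(y)-g_s=\lambda u-(1-\lambda)g_s$. Take $a=\lambda(\Delta_s+\|u\|^2/(2L))$.

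Since $1/\lambda\le1+\|u\|/C$, we have $C(1-\lambda)\le\lambda\|u\|\le\sqrt{2La}$. This gives (P2), and with (12) it gives (P3).

If $\|u\|\le C$, then $\lambda\ge1/2$ and $a\ge\Delta_s/2$. Otherwise $\lambda\ge C/(2\|u\|)$, and the AM–GM inequality gives $a\ge C\sqrt{\Delta_s/(2L)}$. Now (P1) follows from $\Delta_s\le Lr^2/2$ and, under 2(b), from $\Delta_s\ge\mu r^2/2$.

*Light records, proximal clipping.* For all $v$ and $z$,
$$f_s(z)+C\|v-z\|\ge f_s(w^*)+\langle g_s,v-w^*\rangle+\mathrm{Br}_{f_s}(z,w^*)+\tfrac C2\|v-z\|.$$
So $\tilde f_s$ lies between $f_s$ and its tangent plane at $w^*$. It therefore has the same value and gradient there.

Let $\psi$ be differentiable and convex, with $0\le\psi\le\mathrm{Br}_{f_s}(\cdot,w^*)$. Put $\lambda=\min\{1,C/(2\|\nabla\psi(w)\|)\}$. Then $\psi(z)\ge\lambda\psi(z)\ge\lambda\psi(w)-\frac C2\|w-z\|$ for all $z$. Hence
$$\mathrm{Br}_{\tilde f_s}(w,w^*)\ge\psi(w)\min\Big\{1,\frac C{2\|\nabla\psi(w)\|}\Big\}.\tag{13}$$

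Take $a=\mathrm{Br}_{\tilde f_s}(w,w^*)+\|\bar g_s(y)-g_s\|^2/(2L)$. Then (P2) is immediate, and (P3) is (12) for $\tilde f_s$. For (P1), use (13) with $\psi=\mathrm{Br}_{f_s}(\cdot,w^*)$ and, under 2(b), with $\psi=\frac\mu2\|\cdot-w^*\|^2$.

**Step 2: averaging.** Draw $i$ with probability $p_i$, a uniform $j<\tau$, and a uniform record $s$ of client $i$, independently of the round. Let $\bar{\mathbb E}$ average over these and over the round, with $y=y^i_j$. Put $A=\bar{\mathbb E}a$ and $\delta^2=\bar{\mathbb E}\|y-w\|^2$. By (P1),
$$A\ge\frac12\big(F(w)-F^*\big)\min\Big\{1,\frac C{Lr}\Big\},\qquad A\ge\frac\mu4r\min\{r,R\}.\tag{14}$$
Under 2(a), the second bound follows from the first because $R=C/L$.

Since $\mathbb E_sg_s=0$, (P3) and the Cauchy–Schwarz inequality give
$$\bar{\mathbb E}\langle\bar g_s(y),x\rangle\ge A-\frac L2\delta^2-4br-\iota rG_2\min\Big\{1,\frac{\sqrt{2LA}}C\Big\}.$$

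- If $r\le R$, then $r\le2\sqrt{A/\mu}$. The last term is at most $2\iota\sqrt{2\kappa}\,G_2A/C\le A/2$, and $4br\le A/4+64b^2/\mu$.
- If $r>R$, then $r\le4\chi A/C$. The last term is at most $A/3$, and $4br\le A/4$.

In both cases,
$$\bar{\mathbb E}\langle\bar g_s(y),x\rangle\ge\frac A4-\frac L2\delta^2-\frac{64b^2}\mu\mathbf 1\{r\le R\}.\tag{15}$$

**Step 3: local drift.** Write $y^i_{j+1}=y^i_j-\eta(V^i_j+\xi^i_j)$, where $V^i_j=\mathbb E_{s\sim i}\bar g_s(y^i_j)$. The $\xi^i_j$ are martingale differences and the clients are independent, so the $\xi^i_j$ are pairwise orthogonal.

The vector $V^i_j$ is the sum of three parts: $\nabla F_i(w^*)$, the average $\mathbb E_{s\sim i}[(\bar g_s(y^i_j)-g_s)\mathbf 1\{s\text{ light}\}]$, and a vector of norm at most $3b_i$. The first parts average to zero over clients. So (P2) gives
$$\bar{\mathbb E}\|V^i_j\|^2\le15LA+27\zeta^2,\qquad\mathbb E\Big\|\frac1\tau\sum_{i,j}p_iV^i_j\Big\|^2\le10LA+18b^2.$$
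It also gives $\bar{\mathbb E}\|\bar g_s(y)\|^2\le4G_2^2+10LA$, and hence $\bar{\mathbb E}\|\xi^i_j\|^2\le4\nu^2+10LA$.

If $\tau=1$, then $\delta=0$. Otherwise
$$\delta^2\le2h^2\,\bar{\mathbb E}\|V^i_j\|^2+\frac{2h^2}\tau\bar{\mathbb E}\|\xi^i_j\|^2\le h^2\Big(50LA+54\zeta^2+\frac{8\nu^2}\tau\Big).$$
Let $X=w^+-w$. Using $Lh\le c_0\le1/15$ and (15), we obtain
$$\mathbb E\langle X,x\rangle\le-h\Big[\frac A8-27\theta(h)-\frac{64b^2}\mu\mathbf 1\{r\le R\}\Big],\tag{16}$$
$$\mathbb E\|X\|^2\le2h^2(10LA+18b^2)+\frac{2h^2\bar p}\tau(4\nu^2+10LA)\lesssim h(c_0A+\varepsilon).$$

**Step 4: the Gaussian tail.** Write $X=U+Z$, where $U$ collects the clipped gradients and $Z$ the privacy noise. Then $\|U\|\le hC\le\ell$. The vector $Z$ is an isotropic Gaussian with $v=\mathbb E\|Z\|^2\le h\theta(h)\le\ell^2$.

If $\|X\|>2\ell$, then $\|X\|\le2\|Z\|$. Also $\mathbb Ee^{\|Z\|^2/(4v)}\le\sqrt2$ when $v>0$. Therefore
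$$Y:=\mathbb E\big[\|X\|^2e^{\|X\|/\ell}\big]\le e^2\,\mathbb E\|X\|^2+4\,\mathbb E\big[\|Z\|^2e^{2\|Z\|/\ell}\big]\lesssim\mathbb E\|X\|^2+v.$$
We also have $\mathbb E\|X\|^2\le2h^2C^2+2v$ and $hC^2\le c_0\mu R^2$. Together with Step 3, this yields
$$Y\lesssim h\min\{c_0A+\varepsilon,\ c_0\mu R^2\}.\tag{17}$$

**Step 5: the potential.** The function $\Psi_\ell(\|\cdot\|)$ has gradient $Sx$ at $x$, and its Hessian has eigenvalues $S$ and $H$. By Taylor's theorem and (9),
$$\mathbb E\Psi_\ell(\|x+X\|)\le\Psi_\ell(r)+S\Big[\mathbb E\langle X,x\rangle+\frac{3+r/R}2\,Y\Big].$$
We insert (16) and (17) in three cases.

- If $r\le\ell$, the bracket is at most $-hA/8+O(c_0hA+h\varepsilon)$, and $S\le H\le e$.
- If $\ell<r\le R$, the same bound on the bracket holds, and $\varepsilon\le c_0\mu\ell^2\le4c_0A$.
- If $r>R$, the bracket is at most $-hA/8+O(c_0h\mu rR)$, and $\mu rR\le4A$.

For small $c_0$, every case gives
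$$\mathbb E\Psi_\ell(\|x+X\|)\le\Psi_\ell(r)-hSA/16+c_1h\varepsilon.$$
By (8) and (14), $SA\ge\mu\Psi_\ell(r)/4$. By (9), (14) and $\ell\ge C/L$,
$$F(w)-F^*\le2A\,\frac{L\ell}C\max\{1,r/\ell\}\le\frac{4L\ell}C\,SA.$$
This proves the lemma. ∎

### B. Proof of Theorem 2

By (5), every stage satisfies $C\ge64\chi b$ once $\chi\gamma\le1/32$. Let $R_j=C_j/(\chi\mu)$. Then $R_J=2r_*/(\chi\gamma)$ and $R_1\ge D$.

Suppose stage $j\le J$ starts within $\Lambda R_j$ of $w^*$. In this stage $\bar p\nu^2/K_j=4JC_j^2\gamma^2$. Hence
$$\theta(\bar h)\lesssim\Lambda J\chi^2\gamma^2\,\mu R_j^2,$$
which is at most $c_0\mu R_j^2$ if $c_2$ is small enough given $c_3$.

Apply Theorem 1 with $\Lambda R_j$ in place of $D$. The initial term is at most $\mu\Lambda^2R_j^2e^{-2\Lambda}$, so $\mathcal H\le3\mu R_j^2$. By (3) and Markov's inequality, the stage ends within $\Lambda R_j/2$ of $w^*$, except with probability $O(e^{-\Lambda/2})$. This probability is at most $1/(20J)$ for large $c_3$. So with probability at least $0.95$, the last stage starts within $\Lambda R_J$ of $w^*$.

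In the last stage, $\bar p\nu^2/K_{J+1}=4C_*^2\gamma^2=16\mu^2r_*^2$. Thus
$$\theta(\bar h)\lesssim\Big(\Lambda+\log\frac2{\chi\gamma}\Big)\chi^2\gamma^2\mu R_J^2,$$
which is again at most $c_0\mu R_J^2$. The initial term is at most $\mu R_J^2(\chi\gamma/2)^3\le\mu r_*^2$.

With (5), we get $\mathcal H\lesssim\mu r_*^2$ and $\sqrt{\mu\mathcal H}/C_*\lesssim\gamma$. By (4) and Markov's inequality, (6) holds with conditional probability at least $0.95$. Summing the $K_j$ gives the round count. ∎

### C. Proof of Theorem 3

Fix a round, and put $h=h_k\le1/\mu$ and $r=\|w_k-w^*\|\le2D$. Let $w^*+x_i$ be the result of client $i$ before noise, and let $z_i=\nabla\tilde F_i(w^*)$. Since $\|z_i-\nabla F_i(w^*)\|\le3b_i$, we have $\|\sum_ip_iz_i\|\le3b$ and $\sum_ip_i\|z_i\|^2\le10\zeta^2$.

A gradient step $y\to y^+$ of size $\eta\le1/L$ does not increase $\tilde F_i$, and it satisfies
$$\|y^+-w^*\|^2\le\|y-w^*\|^2-2\eta\big(\tilde F_i(y^+)-\tilde F_i(w^*)\big).$$
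Summing over the round gives $\|x_i\|^2\le r^2-2h(\tilde F_i(w^*+x_i)-\tilde F_i(w^*))$. Completing the square,
$$\|x_i+hz_i\|^2\le r^2-2h\,\mathrm{Br}_{\tilde F_i}(w^*+x_i,w^*)+h^2\|z_i\|^2.$$

Let $\pi_i$ be the fraction of light records at client $i$. Then $\sum_ip_i\pi_i\ge1-2b/C\ge1/2$. Because $\|x_i\|\le r+hC\le3C/\mu$, (13) bounds the Bregman term below by $\pi_i\mu\|x_i\|^2/12$. Using $\|x_i\|^2\ge\frac12\|x_i+hz_i\|^2-h^2\|z_i\|^2$, we get
$$\|x_i+hz_i\|^2\le\Big(1-\frac{\pi_i\mu h}{13}\Big)r^2+2h^2\|z_i\|^2.$$
Jensen's inequality over clients, followed by Young's inequality with parameter $\mu h/52$, gives
$$\Big\|\sum_ip_ix_i\Big\|^2\le\Big(1-\frac{\mu h}{52}\Big)r^2+O\Big(h^2\zeta^2+\frac{hb^2}\mu\Big).$$

The averaged noise adds $2KC^2\gamma^2h^2$ in expectation. The projection does not increase the distance to $w^*$. So the induction (11) applies to $\Phi_k=\mathbb E\|w_k-w^*\|^2$, with another absolute constant and
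$$\mathcal E_k=\mu D^2e^{-\mu\sum_{j<k}h_j/256}+\frac{b^2}\mu+h_k(\zeta^2+KC^2\gamma^2).$$
Finally, $h_K\le768/(\mu K)$ and $\mu\sum_{j<K}h_j\ge K/3$. ∎

### D. Proof of Theorem 5

Take $w_0=0$. We use families of instances with minimizer $z$ and transcript law $P_z$.

**Lemma 2** (Continuum Fano inequality, cf. [23]). Suppose $\mathrm{KL}(P_z\|Q)\le I$ for some law $Q$ and all $\|z\|\le r$. Then for some such $z$, we have $\|\hat w-z\|\ge\frac r4e^{-2I/d}$ with probability at least $1/2$.

*Proof:* Draw $z$ uniformly from the ball, and let $\vartheta=e^{-2I/d}/4$. If the transcript is drawn from $Q$, the event $\|\hat w-z\|\le\vartheta r$ has probability at most $\vartheta^d$. By data processing, its true probability is at most $(I+\log2)/(d\log(1/\vartheta))\le1/2$. ∎

**Lemma 3.** If two instances differ in at most $m$ records per client, their transcript laws under a $\rho$-zCDP protocol satisfy $\mathrm{KL}(P\|Q)\le Nm^2\rho$.

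*Proof:* The likelihood of a transcript is a product of factors, each depending on the data of at most one client. So $\mathrm{KL}(P\|Q)=\sum_i\mathrm{KL}(P\|P^{(i)})$, where $P^{(i)}$ switches only client $i$ to the second instance. Group privacy bounds each term by $m^2\rho$. ∎

**Part (i).** As in [24], we hide the signal in a small fraction of the records. We also give these records the largest allowed curvature.

Let $m=\lfloor\gamma n\rfloor\ge1$ and $\pi=m/n\in[\gamma/2,\gamma]$. Put
$$\bar\mu=(1-\pi)\mu+\pi L\ge\mu(1+\kappa\gamma)/4.$$
Each client holds $m$ copies of $\frac L2\|w-\bar\mu z/(\pi L)\|^2$ and $n-m$ copies of $\frac\mu2\|w\|^2$. Then $F(w)-F^*=\frac{\bar\mu}2\|w-z\|^2$.

The gradients at $z$ are $-(1-\pi)\mu z/\pi$ and $\mu z$. Hence $G_\beta\le2\mu\|z\|\pi^{1/\beta-1}\le G$ whenever $\|z\|\le r_*/4$. Lemma 3 gives $\mathrm{KL}(P_z\|P_0)\le d$. Lemma 2 with $r=r_*/4$ proves both bounds.

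**Part (ii).** Each client holds $m=\lceil n/\chi\rceil\le2n/\chi$ copies of $\frac L2\|w-z\|^2$, and any remaining losses are zero. The required case of Assumption 2 holds, and $G_\infty=0$. Lemma 3 gives $I\le4d/(\chi\gamma)^2$. Lemma 2 with $r=D$ gives (7).

**Part (iii).** We build records whose rescaled gradients nearly cancel at every point. Let $\phi(t)=(1+(\kappa^2-1)t)^{-1/2}$. We claim that there are orthogonal projectors $\Pi_1,\dots,\Pi_n$ such that, for every unit vector $x$,
$$\mathbb E_s\phi(\|\Pi_sx\|^2)\le\frac2{\sqrt\kappa},\qquad\mathbb E_s\|\Pi_sx\|^2\le\frac4\kappa.\tag{18}$$

First work in dimension $l=\lceil\kappa\rceil$, with independent uniform projectors of rank 3. For a fixed unit $x$, $\|\Pi x\|^2$ has the $\mathrm{Beta}(\frac32,\frac{l-3}2)$ law, whose inverse has mean $l-2$. Therefore
$$\mathbb E\phi(\|\Pi x\|^2)\le\sqrt{\frac{l-2}{\kappa^2-1}}\le\frac1{\sqrt\kappa}.$$
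The map $x\mapsto\phi(\|\Pi x\|^2)$ takes values in $[0,1]$ and is $\kappa$-Lipschitz. Take a $\frac12\kappa^{-3/2}$-net of the sphere with at most $(5\kappa^{3/2})^l$ points. By Hoeffding's inequality, the first bound in (18) fails with probability at most $(5\kappa^{3/2})^le^{-n/(2\kappa)}$.

Next, $\mathbb E\Pi=3I/l$, and the sample mean has expected squared Frobenius error at most $3/n$. So the second bound fails with probability at most $3\kappa^2/n$. Both probabilities are below $1/4$ for large $c_4$.

Now repeat each projector on $d/l$ diagonal blocks. Since $\phi$ is convex, Jensen's inequality over the blocks preserves (18). This proves the claim.

Let $M_s=\mu I+(L-\mu)\Pi_s$, and give every client the records $f_s(w)=\frac12(w-z)^\top M_s(w-z)$. They satisfy Assumptions 1 and 2(b), with $G_\infty=0$. For unit $x$,
$$\frac\mu{\|M_sx\|}=\phi(\|\Pi_sx\|^2),\qquad\|M_sx\|\ge L\|\Pi_sx\|.$$
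Fix a query point $y\ne z$, and let $x$ be the direction of $y-z$. Each rescaled gradient $v_s$ is a multiple of $M_sx$ with norm at most $C$. So for every unit $u$,
$$|\langle u,v_s\rangle|\le C\big(\phi(\|\Pi_sx\|^2)+\|\Pi_su\|\big).$$
By (18), $\|\mathbb E_sv_s\|\le4C/\sqrt\kappa$. This also holds at $y=z$, where all gradients vanish. Since $qn\ge\kappa$,
$$\mathbb E\Big\|\sum_{s\in\mathcal B}v_s\Big\|^2\le\frac{16q^2n^2C^2}\kappa+qnC^2\le\frac{17q^2n^2C^2}\kappa.$$

Let $Q$ be the law of the method when every released sum is replaced by its noise alone. By the chain rule,
$$\mathrm{KL}(P_z\|Q)\le\mathbb E\sum_{\text{releases}}\frac{17q^2n^2}{2\kappa\sigma^2}\le\frac{17Nn^2\rho}{4\kappa}=\frac{17d}{4\kappa\gamma^2}.$$
Lemma 2 with $r=D$ gives (7) with $\chi=\sqrt\kappa$. ∎
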